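\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\widehat{\mathbb Z}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\word}[1]{\mathbf{#1}}
\newcommand{\proj}[1]{|_{\mathbf{#1}}}
\newcommand{\mm}{\mathfrak m}

\title{Signature Riccati equations for hedging with frictions:\\
existence, divergence and shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

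\begin{document}
\maketitle

\begin{abstract}
We study the hedging problem of Almgren and Li with temporary and permanent impact, and the Riccati equation on the tensor algebra that Abi Jaber, Hainaut and Motte proposed for path-dependent payoffs. Our main result is that price noise does not prevent shocks. With zero drift, positive subcritical permanent impact and sufficiently fast hedging, the indifference price has a kink in the inventory, across which the feedback trading speed jumps from selling to buying. This holds for every signature payoff of odd order at least three with nonzero leading price coefficient, and for large European and Asian calls marked to market before expiry. For European polynomial payoffs of odd degree at least three, such a kink excludes even a local normally convergent signature expansion of the value. We also prove that, for every signature payoff, the Riccati equation has global solutions with convergent series, and that they return arbitrary prices. In contrast, for positive noncritical permanent impact and payoffs of order at least three with nonzero leading price coefficient, no Markovian solution converges locally uniformly at all prices and inventories, however short the horizon.
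\end{abstract}

\noindent\textsc{Keywords:} path-signatures, market frictions, infinite-dimensional Riccati equations, degenerate Hamilton--Jacobi--Bellman equations, shocks.

\section{Introduction}

A trader who hedges a large option position moves the price of the underlying, and with it the delta that she is trying to track. \citet{AL} formulated this feedback as a control problem with temporary and permanent impact. The problem is linear-quadratic, and explicitly solvable, when the gamma is constant or when there is no permanent impact \citep{BSV}. In general it is not convex, and its Hamilton--Jacobi--Bellman (HJB) equation is degenerate. We refer to \citet{EN} and \citet{IS} for the analysis of related models.

\citet*{AHM} extended the model to payoffs that are linear in the signature of the price. They derived an infinite-dimensional Riccati equation and proved a verification theorem: a solution whose signature series converges, and which meets integrability and admissibility conditions, yields the price and the optimal hedge. They checked these assumptions in the two linear-quadratic cases, and left existence, uniqueness and convergence open.

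The closest subsequent work is that of \citet*{AASa,AASb}. They treat problems in which the control simply shifts a Brownian motion, so that the Cole--Hopf transform linearizes the Riccati equation. For a class of signature rewards they obtain an analytic value function, show by example that its expansion need not converge globally, and recover a global representation by recentering the expansion along the path. It is natural to expect the same picture for hedging with frictions. We show that this expectation is wrong.

The reason is that noise moves the price alone, whereas trading moves both the price and the inventory. There is then no Cole--Hopf transform, and the trading speed solves a Burgers equation whose viscosity is transverse to the direction of transport. Our contributions are the following.
\begin{itemize}
\item \textbf{Shocks in the hedging strategy.} Suppose that the drift is zero, that $0<\nu<\sqrt{2\eta\lambda\sigma^2}$, and that the hedging rate $\sqrt{\lambda\sigma^2/(2\eta)}$ is large. Here $\nu$ and $\eta$ are the permanent and temporary impacts, $\lambda$ is the risk aversion and $\sigma$ is the volatility. Under a condition on the gamma, Theorem~\ref{thm:shock} gives a state at which the value function has a kink and the feedback jumps from selling to buying. The theorem covers all signature payoffs of odd order $M\ge3$ with nonzero leading price coefficient, and it is stable under perturbations of such a payoff. It also covers large European and Asian calls marked to market before expiry. For European polynomials of odd degree at least three, Corollary~\ref{cor:local} shows that even local normally convergent expansions fail at the kink.

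\item \textbf{Global existence without uniqueness.} For every signature payoff and every horizon, Theorem~\ref{thm:existence} constructs solutions of the Riccati equation in the convergence class of \citet{AHM}. Their price, and their feedback away from maturity, can be prescribed at will. Existence and convergence therefore do not identify the hedge.

\item \textbf{Divergence of Markovian solutions.} Let $0<\nu\ne\sqrt{2\eta\lambda\sigma^2}$, and let the payoff have order $M\ge3$ and nonzero leading price coefficient. Theorem~\ref{thm:divergence} shows that no solution which depends only on the state variables converges, locally uniformly, at all prices and inventories. This includes the power series ansatz for every European polynomial of degree at least three.
\end{itemize}

Our condition on the gamma requires it to exceed $1/\nu$ somewhere. This threshold is familiar from feedback models with instantaneous rehedging \citep{FS97,SW}, where it makes the price dynamics singular. The singularity found here is different, since it occurs with positive temporary impact and finite trading speed. For the Burgers equation with transverse viscosity, \citet*{CGM} constructed singularities under an odd symmetry. They observed that these are unstable when the symmetry is broken, and raised the question of generic behavior. For the forced equation that arises in hedging, our argument needs no symmetry.

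The proofs borrow several classical ideas: the entropy inequality of \citet{Kru}, the sideways series of \citet{Tyc}, Borel's lemma in Gevrey classes \citep{Pet}, and the Wiman--Valiron method \citep{Hay} in the form of a rescaling argument as in \citet{Zal}. The relevance of Tychonoff's example to linear signature equations is noted in \citet[Remark~2.1]{AASa}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:sig} the material on signatures. Section~\ref{sec:riccati} treats the Riccati equation, and Section~\ref{sec:shock} the formation of shocks. The remaining proofs are collected in Section~\ref{sec:proofs}.

\section{Hedging in the Bachelier model with market impact}\label{sec:model}

Fix $T,\sigma,\eta,\lambda>0$, $\nu\ge0$ and $\mu\in\R$, and put $\kappa=\lambda\sigma^2/2$. Given a Brownian motion $W$ and a progressively measurable trading speed $\theta$, the unaffected price, the inventory and the quoted price are
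\[
S_t=S_0+\mu t+\sigma W_t,\qquad X_t=X_0+\int_0^t\theta_u\,du,\qquad P_t=S_t+\nu(X_t-X_0).
\]
The trader is short an option. Let $\Delta_t$ be its frictionless delta evaluated along $P$, and let $Y_t=X_t-\Delta_t$ be the hedging error. By \citet[Section~5]{AHM}, the mean-quadratic variation problem is to minimize
\begin{equation}\label{eq:cost}
\E\int_0^T\big(\eta\theta_t^2-(\mu+\nu\theta_t)Y_t+\kappa Y_t^2\big)\,dt .
\end{equation}
The indifference price is the Bachelier price plus the infimum of \eqref{eq:cost}.

\subsection{The HJB equation}

For all payoffs considered here, $\Delta_t=\Delta(t,P_t,y_t)$, where $y_t\in\R^m$ records the past through $\dot y_t=b(t,P_t,y_t)$. European payoffs correspond to $m=0$. Let $v(t,p,y,x)$ be the infimum of the cost over $[t,T]$, starting from $(p,y,x)$, among bounded speeds. For signature payoffs, a truncation argument shows that the admissible class of \citet{AHM} gives the same infimum.

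With $Y=x-\Delta(t,p,y)$ and $D=\partial_x+\nu\partial_p$, the HJB equation is
\begin{equation}\label{eq:hjb}
v_t+b\cdot\nabla_yv+\mu v_p+\frac{\sigma^2}2v_{pp}+\kappa Y^2-\mu Y-\frac{(\nu Y-Dv)^2}{4\eta}=0,\qquad v(T,\cdot)=0 .
\end{equation}
The minimum in the Hamiltonian is attained at the feedback speed
\begin{equation}\label{eq:feedback}
\theta=\frac{\nu Y-Dv}{2\eta}.
\end{equation}

\subsection{Key observation: noise and control are transverse}

Set $s=p-\nu x$, which is the unaffected price up to a constant. In the variables $(s,x)$, the operator $D$ becomes $\partial_x$ and the diffusion becomes $\frac{\sigma^2}{2}\partial_s^2$. Thus \eqref{eq:hjb} is nonlinear in one direction and diffusive in another. We use this in two ways. First, an iterated integral whose last integrator is $S$ is invisible to the nonlinearity, so such integrals can absorb the error of an approximate solution. Second, diffusion carries no information across a line of constant inventory, so a shock can survive where it is tangent to such a line.

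\section{Reminder on signatures}\label{sec:sig}

\subsection{Tensor algebra and signature payoffs}

The letters $\word1,\word2,\word3$ stand for time, price and inventory. An element $\ell$ of the extended tensor algebra $T((\R^3))$ is a formal series $\sum_{\word w}\ell^{\word w}\word w$ over words. Its component $\ell^n$ of level $n$ collects the words of length $n$, and $\ell^\varnothing$ is its constant term. We write $\otimes$ for concatenation, and \emph{we write the shuffle product as an ordinary product}. The projection $\ell\proj{u}=\sum_{\word w}\ell^{\word{wu}}\word w$ is a derivation for this product when $\word u$ is a letter.

Let $\Z^\theta_t$ be the Stratonovich signature of $(u,P_u,X_u)_{u\le t}$. On finite series, the map $\ell\mapsto\langle\ell,\Z_t^\theta\rangle$ is multiplicative, and concatenating a letter amounts to integrating against the corresponding coordinate.

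A \emph{signature payoff of order $M\ge2$} is $\langle\xi,\Z^\theta_T\rangle$, where $\xi\in T^M(\R^2)$ is a combination of words of length at most $M$ in $\word1,\word2$. Its \emph{leading price coefficient} is the coefficient of $\word2^{\otimes M}$. Put $d=M-1$. By \citet[Section~4]{AHM}, the delta is represented by $\xi_t\proj2\in T^d(\R^2)$, where
\[
\dot\xi_t=-\xi_t\proj1-\tfrac{\sigma^2}2\xi_t\proj{22},\qquad\xi_T=\xi .
\]
In particular, $\xi_t$ is polynomial in $t$ and its component of level $M$ is constant.

\subsection{State variables}

The theorem of \citet{Rad} states that the Lyndon words freely generate the shuffle algebra. We use them as coordinates, as do \citet{AASa}. For the order $\word2<\word1$, every Lyndon word in these two letters, except $\word2$ itself, ends with $\word1$. Let $y_1,\dots,y_m$ be those of length at most $d$ that end with $\word1$, and write $p=\word2$ and $x=\word3$. Up to a translation by $(S_0,X_0)$, these last two are the price and the inventory.

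The polynomial algebra $\cP=\R[p,y,x]$ contains $T^d(\R^2)$. On $\cP$,
\begin{equation}\label{eq:derivations}
\ell\proj1=b\cdot\nabla_y\ell,\qquad\ell\proj2=\partial_p\ell,\qquad\ell\proj3=\partial_x\ell,\qquad\text{where } b_i=y_i\proj1 .
\end{equation}
Each $b_i$ is a polynomial in $p$ and in Lyndon words shorter than $y_i$, of degree at most $d-1$ in $p$. The delta is a polynomial $\Delta(t,p,y)$. The coefficient $\delta_d$ of $p^d$ in $\Delta$ is the leading price coefficient divided by $d!$. Every other monomial of $\Delta$ contains the letter $\word2$ at most $d-1$ times.

\subsection{Infinite linear combinations of signature elements}

\begin{defn}\label{def:normal}
Let $(\psi_t)_{t\le T}$ take values in $T((\R^3))$ and have $C^1$ coefficients. It \emph{converges normally} along $\theta$ up to a stopping time $\varsigma$ if, almost surely,
\[
\sum_{n\ge0}\ \sup_{t\le T}\ \sup_{u\le\varsigma}\big|\langle\ell_t^n,\Z_u^\theta\rangle\big|<\infty
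\qquad\text{for }\ell=\psi,\ \dot\psi,\ \psi\proj1,\ \psi\proj2,\ \psi\proj3,\ \psi\proj{22}.
\]
It is \emph{Markovian} if $\psi_t^n\in\cP$ for all $n$ and $t$.
\end{defn}

Under normal convergence, It\^o's formula applies to $\langle\psi_t,\Z^\theta_t\rangle$ term by term, and the resulting integrands are continuous. For $\varsigma=T$, normal convergence implies membership in the class $\mathcal I'(\Z^\theta)$ required by the verification theorem of \citet{AHM}.

\section{The infinite-dimensional Riccati equation}\label{sec:riccati}

Write $Y=\word3+X_0-\xi_t\proj2$ and $D\psi=\nu\psi\proj2+\psi\proj3$. The Riccati equation of \citet{AHM} is
\begin{equation}\label{eq:riccati}
-\dot\psi_t=\cR(\psi_t),\qquad\psi_T=0,
\end{equation}
where
\[
\cR(\psi)=\psi\proj1+\mu\psi\proj2+\frac{\sigma^2}2\psi\proj{22}+\kappa Y^2-\mu Y-\frac{(\nu Y-D\psi)^2}{4\eta}.
\]
The candidate price is $\xi_0^\varnothing+\psi_0^\varnothing$, and the candidate feedback is determined by $D\psi$. By \eqref{eq:derivations}, a Markovian solution is a formal power series solution of \eqref{eq:hjb}.

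\subsection{Existence and non-uniqueness}

\begin{thm}\label{thm:existence}
Let $\xi$ be any signature payoff, and let $\ell\in\cP$ and $\varepsilon\in(0,T)$. Then \eqref{eq:riccati} has a solution with $C^\infty$ coefficients which converges normally up to $T$ along every integrable speed $\theta$, and which satisfies
\[
\psi_t^\varnothing=\ell^\varnothing,\qquad D\psi_t=D\ell,\qquad t\le T-\varepsilon .
\]
\end{thm}

We use the time to maturity $\tau=T-t$ and denote $\tau$-derivatives by primes. Write $|\mm|$ for the level of a monomial $\mm$ in $(p,y,x)$. For a power series $f=\sum f_\mm\mm$ and $R\ge1$, let $\|f\|_R=\sum|f_\mm|R^{|\mm|}$. Let $\mathcal O$ be the algebra of series for which all these norms are finite. For $\gamma\ge1$, let $G^\gamma$ be the set of smooth maps $f:[0,T]\to\mathcal O$ such that
\[
\sup_{\tau}\|f^{(j)}(\tau)\|_R\le C_R^{j+1}j!^\gamma\qquad\text{for all } j\ge0,\ R\ge1 .
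\]
We first need a Markovian approximate solution.

\begin{lem}\label{lem:gevrey}
There are $\gamma<2$ and $\varphi\in G^\gamma$, with $\varphi(0)=0$ and $\varphi(\tau)=\ell$ for $\tau\ge\varepsilon$, such that $f=\varphi'-\cR(\varphi)$ belongs to $G^\gamma$ and vanishes to infinite order at $\tau=0$.
\end{lem}

The lemma is proved in Section~\ref{pf:gevrey}.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\word s=\word2-\nu\word3$, so that $\langle\word s,\Z^\theta_u\rangle=\bar S_u:=S_u-S_0$. For every tensor $q$,
\[
(q\otimes\word s)\proj1=0,\qquad(q\otimes\word s)\proj2=q,\qquad D(q\otimes\word s)=0 .
\]
Define $q_1=0$, $q_2=2f/\sigma^2$ and $q_{k+2}=2(q_k'-\mu q_{k+1})/\sigma^2$ for $k\ge1$. Set
\[
\psi=\varphi+q,\qquad q=\sum_{k\ge2}q_k\otimes\word s^{\otimes k}.
\]
Each word receives finitely many terms, and $q(0)=0$ because $f$ is flat at $0$. We have $q^\varnothing=0$ and $q\proj1=Dq=0$. The recursion gives $\mu q\proj2+\frac{\sigma^2}2q\proj{22}=f+q'$. Hence $\cR(\psi)=\cR(\varphi)+f+q'=\psi'$. So $\psi$ solves \eqref{eq:riccati} and has the prescribed values.

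It remains to prove normal convergence. For $\varphi$ it follows from $\varphi\in G^\gamma$, since the state variables have bounded paths. Each $q_k$ is a combination of the $f^{(j)}$ with $j\le k/2$, and the moduli of the coefficients sum to at most $C^k$. Therefore
\begin{equation}\label{eq:qk}
\sup_\tau\big(|q_{k,\mm}|+|q_{k,\mm}'|\big)\le C_R^k\,k!^{\gamma/2}R^{-|\mm|}\qquad\text{for every }R\ge1 .
\end{equation}
Repeated integration by parts gives, for $k\ge1$,
\[
\langle\mm\otimes\word s^{\otimes k},\Z^\theta_u\rangle=\sum_{i+j=k-1}\frac{\bar S_u^{\,j}}{i!\,j!}\int_0^u\langle\mm,\Z_t^\theta\rangle(-\bar S_t)^i\circ d\bar S_t .
\]
Let $\varsigma$ be the first time at which $\bar S$ or a state variable reaches modulus $R_0$, capped at $T$. Converting to It\^o integrals and using Doob's inequality, we find $C_0$, depending on $R_0$, such that
\[
\E\sup_{u\le\varsigma}\big|\langle\mm\otimes\word s^{\otimes k},\Z^\theta_u\rangle\big|\le\frac{C_0^{|\mm|+k}}{(k-1)!}.
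\]
Multiply this by \eqref{eq:qk} with $R=2C_0$. The result is summable over $(\mm,k)$, because $\sum_\mm2^{-|\mm|}<\infty$ and $\gamma<2$. This treats $q$ and $q'$. The series $q\proj2$, $q\proj3=-\nu q\proj2$ and $q\proj{22}$ differ only by a shift of $k$. Finally, almost surely $\varsigma=T$ for $R_0$ large.
\end{proof}

Only one value of $\psi_0^\varnothing$ can give the indifference price. Hence the integrability and admissibility assumptions of the verification theorem cannot both be dropped.

\subsection{Divergence of Markovian solutions}

The solutions above depend on the whole path of the inventory, whereas the value function depends only on the state. The next result shows that, in general, this additional dependence cannot be removed.

\begin{thm}\label{thm:divergence}
Assume that $\nu>0$ and $\nu^2\ne2\eta\lambda\sigma^2$. Let $\xi$ have order $M\ge3$ and nonzero leading price coefficient, and let $O\subset\R^m$ be nonempty and open. Then, for every $T>0$, no Markovian solution of \eqref{eq:riccati} satisfies
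\begin{equation}\label{eq:bounded}
\sup_{n\ge0}\ \sup_{t\le T}\ \sup_{y\in O}\ \sup_{|p|,|x|\le R}|\psi^n_t(p,y,x)|<\infty\qquad\text{for every }R>0 .
\end{equation}
\end{thm}

Condition \eqref{eq:bounded} only asks that the terms of the series be bounded, for real arguments and for a small set of pasts. In particular, for a European polynomial payoff of degree at least three, the power series of \citet[Section~2.2]{AHM} cannot converge locally uniformly on $[0,T]\times\R^2$. The proof rests on the following Liouville property, proved in Section~\ref{pf:entire}.

\begin{lem}\label{lem:entire}
Let $\Omega\subset\CC^k$ be an open ball centered at $0$. Let $V(t,z,\zeta)$ be continuous on $[0,T]\times\CC\times\Omega$, holomorphic in $(z,\zeta)$ and $C^1$ in $t$. Assume that
\begin{equation}\label{eq:entire}
V_t=aV_z^2+\mathcal LV+F,
\end{equation}
where $a\neq0$ is a constant, $\mathcal L$ is a linear differential operator in $(z,\zeta)$, and $F$ and the coefficients of $\mathcal L$ are polynomials in $(t,z,\zeta)$. Then $\partial_z^nV\equiv0$ for some $n$.
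\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
Suppose that \eqref{eq:bounded} holds. By Bernstein's growth inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+2)^n$ at $z\in\CC$. Applying this in each variable gives
\[
|\psi_t^n|\le C_RA^n\qquad\text{for complex }|p|,|x|\le R,\ |y_i|\le1,
\]
where $A\ge1$ does not depend on $R$. Since $\psi_t^n$ is homogeneous of level $n$, it follows that $|\psi^n_t|\le C_R2^{-n}$ for $|p|,|x|\le R/(2A)$ and $|y_i|\le(2A)^{-d}$. Thus $V=\sum_n\psi_t^n$ is continuous, entire in $(p,x)$ and holomorphic in $y$ on a fixed ball. Comparing Taylor coefficients in the integrated form of \eqref{eq:riccati} shows that $V$ is $C^1$ in $t$ and solves \eqref{eq:hjb}.

In the variables $z=x$ and $\zeta=(s,y)$, this is \eqref{eq:entire} with $a=1/(4\eta)$ and
\[
\mathcal LV=-b\cdot\nabla_yV-\mu V_s-\frac{\sigma^2}2V_{ss}-\frac{\nu}{2\eta}YV_z,\qquad F=\Big(\frac{\nu^2}{4\eta}-\kappa\Big)Y^2+\mu Y .
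\]
By Lemma~\ref{lem:entire}, $V$ is a polynomial in $z$, of some maximal degree $n$. As polynomials in $z$, $Y$ has degree exactly $d\ge2$, $F$ has degree exactly $2d$, and $b$ has degree at most $d-1$. So $V_t-\mathcal LV$ has degree at most $n+d-1$. If $n>d+1$, nothing can cancel the term of degree $2n-2$ in $V_z^2$. Hence $n\le d+1<2d$. But $V(T,\cdot)=0$ gives $V_t(T,\cdot)=F$, which has degree $2d$. This is a contradiction.
\end{proof}

\begin{rem}
The excluded values of $\nu$ are true exceptions. If $\mu=0$, there is a finite solution for $\nu=0$ \citep[Section~5]{AHM}, and $\psi=0$ is a solution for $\nu^2=2\eta\lambda\sigma^2$.
\end{rem}

\section{Shocks in the hedging strategy}\label{sec:shock}

Theorem~\ref{thm:divergence} leaves room for local expansions and recentering. We now show that these can fail too. In this section $\mu=0$. We fix $\sigma$, $T$ and $0<\nu<c$, and we parametrize the remaining coefficients by a hedging rate $\rho>0$:
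\[
\eta=\frac c{2\rho},\qquad\kappa=\frac{c\rho}2,\qquad\text{so that}\qquad c=\sqrt{2\eta\lambda\sigma^2},\qquad\rho=\sqrt{\kappa/\eta}.
\]
The subcritical condition $\nu<c$ says that the running cost is positive definite in $(\theta,Y)$. We assume throughout that the payoff belongs to one of two classes.
\begin{itemize}
\item[(S)] It is a signature payoff of order $M\ge3$ with nonzero leading price coefficient. We remove the coordinate $\word1$ from $y$ and substitute $t$ for it.
\item[(L)] The functions $\Delta$ and $b$ are smooth on $[0,T]\times\R^{1+m}$. Their first and second derivatives in $(p,y)$ are bounded, and their first derivatives in $t$ grow at most linearly.
\end{itemize}

\subsection{Main result}

We first record how much regularity the noise does provide. The proof is in Section~\ref{pf:reg}.

\begin{prop}\label{prop:reg}
For $t<T$, the function $v$ is locally Lipschitz, locally semiconcave in $(p,x)$ and locally $C^{1,1}$ in $p$. It solves \eqref{eq:hjb} in the sense of distributions. For each $(t,y)$, the set of inventories $x$ such that $v(t,\cdot,y,\cdot)$ fails to be differentiable at some point $(p,x)$ has Hausdorff dimension at most $1/2$.
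\end{prop}

Let $\theta^-$ and $\theta^+$ be the feedback speeds \eqref{eq:feedback} computed with the left and right derivatives $\partial_x^-v$ and $\partial_x^+v$. Given $y_0\in\R^m$, define
\[
\delta(p)=\Delta(T,p,y_0),\qquad g(p)=p-\nu\delta(p).
\]
Thus $\delta'$ is the gamma at the horizon.

\begin{thm}\label{thm:shock}
Let $\mu=0$ and $0<\nu<c$, and assume \textup{(S)} or \textup{(L)}. Suppose that, for some $y_0$, the function $\delta$ is real-analytic and satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] the set $\{\nu\delta'>1\}$ is nonempty and bounded, and $g(p)\to\pm\infty$ as $p\to\pm\infty$;
\item[(b)] $\delta$ is a nonconstant polynomial of even degree.
\end{enumerate}
Then there is $\underline Y>0$ with the following property. For every $\iota\in(0,1)$ and all sufficiently large $\rho$, there is a state $(t,p,y,x)$ with $0<t<T$, $|y-y_0|\le\iota$ and $|Y|\ge\underline Y$, at which
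\[
\theta^-\le-(1-\iota)\rho|Y|\qquad\text{and}\qquad\theta^+\ge(1-\iota)\rho|Y| .
\]
In particular, $\partial_x^-v-\partial_x^+v\ge2(1-\iota)c\,\underline Y$ at this state, and $v$ is not a classical solution of \eqref{eq:hjb}. Under \textup{(S)}, the threshold on $\rho$ can be chosen uniformly over a neighborhood of $\xi$ in $T^M(\R^2)$.
\end{thm}

\begin{example}
The theorem applies to the following positions.
\begin{itemize}
\item Every payoff in (S) of odd order satisfies (b), for every $y_0$.
\item A payoff in (S) of even order with negative leading price coefficient satisfies (a) as soon as $\nu\delta'>1$ somewhere.
\item Consider $N$ short European calls that expire at $T'>T$ and are marked to market at $T$. Then (L) holds and $\delta$ is a multiple of a Gaussian distribution function. Condition (a) holds if $\nu N>\sigma\sqrt{2\pi(T'-T)}$.
\item For $N$ short calls on the average price over $[0,T']$, again with $T'>T$, take $\dot y=p$. Then (L) holds, and (a) holds if $\nu N\sqrt{3(T'-T)}>\sigma T'\sqrt{2\pi}$.
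\end{itemize}
\end{example}

\begin{rem}[Fixed market parameters]
Replace a European payoff $H$ by $kH(\cdot/\sqrt k)$ and $T$ by $kT$. After rescaling time by $k$ and $(p,x)$ by $\sqrt k$, this amounts to replacing $\rho$ by $k\rho$ and multiplying the cost by $k$. Shocks therefore occur in \emph{every} market with $\mu=0$ and $0<\nu<c$, for instance for the payoff $p^3/\sqrt k$ with horizon $kT$ and $k$ large.
\end{rem}

\subsection{The fast hedging limit}

From now on we use the variables $(s,x)$, so that $D=\partial_x$, together with the fast time $r=\rho(T-t)$. Set
\[
\alpha=\frac\theta\rho=\frac{\nu Y-\partial_xv}c,\qquad\beta=\alpha+Y,\qquad L(\alpha,Y)=\frac c2(\alpha^2+Y^2)-\nu\alpha Y .
\]
We define $\beta^-\le\beta^+$ from $\theta^-\le\theta^+$ in the same way. Where $Y>0$, the value $\beta=0$ means selling at rate $\rho Y$, and $\beta=2Y$ means buying at that rate.

Freezing the noise and the past gives the deterministic problem
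\begin{equation}\label{eq:det}
v^0(r,s,x)=\inf_{X_0=x}\int_0^rL\big(\dot X_u,Y^0(s,X_u)\big)\,du,\qquad Y^0(s,x)=x-\delta(s+\nu x).
\end{equation}
The next three lemmas are proved in Section~\ref{sec:proofs}.

\begin{lem}\label{lem:scaling}
There is a locally Lipschitz function $w$ on $(0,\infty)\times[0,\sqrt T]\times\R^{m+2}$, independent of $\rho$, such that
\[
v=w\big(\rho(T-t),\sqrt{T-t},s,y,x\big),\qquad v^0(r,s,x)=w(r,0,s,y_0,x).
\]
It is semiconcave in $(s,x)$, uniformly on compact convex sets of all the variables. Under \textup{(S)}, this remains true when the coefficients of $\xi$ are included among the variables.
\end{lem}

Consequently $\beta^+$ is upper semicontinuous and $\beta^-$ is lower semicontinuous, jointly in all the arguments of $w$. We write $\beta^{0,\pm}$ for their values in the deterministic problem.

The second lemma describes a buying region $B$ for large $r$. In this region the trader is already overhedged, but she buys in order to push the delta up to her inventory. The essential fact is that $B$ has a lowest point away from $\{Y^0=0\}$.

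\begin{lem}\label{lem:geometry}
Assume \textup{(a)}, or \textup{(b)} with positive leading coefficient. Let $G=\{(s,x):Y^0>0\}$. There is a relatively closed set $B\subset G$ such that:
\begin{enumerate}
\item[(i)] $\beta^{0,\pm}(r,\cdot)\to0$ as $r\to\infty$, uniformly on compact subsets of $G\setminus B$;
\item[(ii)] for each $(s,x)\in B$ there are $r_n\to\infty$ and $(s_n,x_n)\to(s,x)$ with $\beta^{0,\pm}(r_n,s_n,x_n)\to2Y^0(s,x)$;
\item[(iii)] the coordinate $x$ attains a minimum $x_0$ on $B$, and $B\cap\{x=x_0\}$ is compact.
\end{enumerate}
\end{lem}

The third lemma is an entropy inequality. Let $\cG=b\cdot\nabla_y+\frac{\sigma^2}2\partial_s^2$.

\begin{lem}\label{lem:entropy}
For every compact set of points $(r,s,y,x)$ with $r>0$, there is $C$ such that the following holds for all large $\rho$. For every smooth function $k(r)$, the function $\omega=\max(\beta-k,0)$ satisfies
\[
\partial_r\omega\le\frac1\rho\,\cG\omega+\partial_x\Big[\omega\Big(\frac{\beta+k}2-Y\Big)\Big]+\mathbf 1_{\{\omega>0\}}\Big(\frac C\rho-k'-k\,\partial_xY\Big)
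\]
in the sense of distributions in the interior of that set.
\end{lem}

The idea is now simple. Below the level $x_0$ the trader sells at every nearby price. The entropy inequality propagates this behavior upward in $x$ as $r$ increases, until it meets a shock. It must meet one, since it cannot invade $B$.

\begin{proof}[Proof of Theorem~\ref{thm:shock}]
The reflection $(p,x,\theta)\mapsto(-p,-x,-\theta)$ replaces $\delta(p)$ by $-\delta(-p)$ and preserves the conclusion. We may therefore assume that Lemma~\ref{lem:geometry} applies.

\emph{Step 1: a box around the bottom of $B$.} By (iii), there are $(s_0,x_0)\in B$ and a compact interval $I$, with $s_0$ in its interior, such that $I\times\{x_0\}$ lies in $G$ and has its endpoints outside $B$. For small $h>0$, the box $Q=I\times[x_0-h,x_0+h]$ lies in $G$, and the set
\[
\big(\partial I\times[x_0-h,x_0+h]\big)\cup\big(I\times[x_0-h,x_0-h/2]\big)
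\]
has a compact neighborhood $\Sigma\subset G\setminus B$. Put
\[
\underline Y=\tfrac12\min_QY^0,\qquad a=\frac{\iota\underline Y}3,\qquad K=2+\max_Q|\partial_xY^0|,\qquad\varepsilon=ae^{-Kh/a}.
\]
By (i) and (ii), we can choose $r_1$ large and $(s_1,x_1)\in Q$ with $|x_1-x_0|<h/2$ such that, for $r_0=r_1-h/a>0$,
\[
\beta^{0,+}<\varepsilon\ \text{ on }[r_0,r_1]\times\Sigma,\qquad\beta^{0,-}>2Y^0-3a\ \text{ at }(r_1,s_1,x_1).
\]

\emph{Step 2: restoring the noise.} On $[r_0,r_1]$ we have $T-t=r/\rho\to0$. By Lemma~\ref{lem:scaling} and semicontinuity, there is $\vartheta\in(0,\iota)$ such that, for large $\rho$, $r\in[r_0,r_1]$ and $|y-y_0|\le\vartheta$,
\begin{equation}\label{eq:boundary}
\beta^+<\varepsilon\ \text{ on }\Sigma,\qquad Y\ge\underline Y\ \text{ and }\ |\partial_xY|\le K-1\ \text{ on }Q .
\end{equation}
For large $\rho$ we also have $\beta^+>2Y-3a$ at $(r_1,s_1,y_0,x_1)$. Define
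\[
\bar x(r)=x_0-\frac h2+a(r-r_0),\qquad n(r,y)=\vartheta^2\Big(1-\frac{r-r_0}{2(r_1-r_0)}\Big)-|y-y_0|^2,
\]
and the compact convex domain
\[
\mathcal D=\{r_0\le r\le r_1,\ s\in I,\ x_0-h\le x\le\bar x(r),\ n(r,y)\ge0\}.
\]
The set $\mathcal D\cap\{\beta^+\ge2Y-3a\}$ is compact and nonempty. By \eqref{eq:boundary} it does not meet $\{r=r_0\}$. Let $\bar z$ be a point of this set with the smallest time coordinate $\bar r$.

\emph{Step 3: the trader sells for $r<\bar r$.} Apply Lemma~\ref{lem:entropy} with $k(r)=\varepsilon e^{K(r-r_0)}\in[\varepsilon,a]$. On $\mathcal D$ its last term is nonpositive for large $\rho$, because $k'+k\,\partial_xY\ge\varepsilon$. On $\mathcal D\cap\{r<\bar r\}$ we have
\begin{equation}\label{eq:outflow}
a+\frac{\beta+k}2-Y\le0,\qquad\partial_rn-\frac1\rho\,b\cdot\nabla_yn\le0 .
\end{equation}
The first inequality follows from the choice of $\bar r$, and the second holds for large $\rho$.

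Let $\chi_0$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Set $\chi=\chi_0(\bar x(r)-x)\,\chi_0(n(r,y))$, and let $\Phi(r)$ be the integral of $\omega\chi$ over the slice of $\mathcal D$ at time $r$. By \eqref{eq:boundary}, $\omega$ vanishes near the faces $s\in\partial I$ and $x=x_0-h$, and $\Phi=0$ near $r_0$. We may therefore test the entropy inequality against $\chi$ without boundary terms. The diffusion term disappears, because $\chi$ does not depend on $s$. Using \eqref{eq:outflow}, we obtain
\[
\Phi'\le\int\omega\Big[\partial_r\chi-\frac1\rho\operatorname{div}_y(b\chi)-\Big(\frac{\beta+k}2-Y\Big)\partial_x\chi\Big]\le C\Phi
\]
in the sense of distributions on $(r_0,\bar r)$. Hence $\Phi=0$ there, and $\beta\le a$ almost everywhere on $\mathcal D\cap\{r<\bar r\}$.

\emph{Step 4: conclusion.} By lower semicontinuity, $\beta^-(\bar z)\le a$, while $\beta^+(\bar z)\ge2Y-3a$. Since $3a\le\iota Y$ and $\theta^\pm=\rho(\beta^\pm-Y)$, the asserted inequalities hold at $\bar z$. Under (S), the bounds of Step~2 and the constant of Lemma~\ref{lem:entropy} are uniform for payoffs near $\xi$, by the last assertion of Lemma~\ref{lem:scaling}. Steps~2--4 then apply to each of these payoffs with the same threshold on $\rho$.
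\end{proof}

\subsection{Failure of local signature expansions}

\begin{cor}\label{cor:local}
Let $\mu=0$ and $0<\nu<c$, and let the payoff be a European polynomial of odd degree at least three. For all large $\rho$, there are a horizon and initial values $(S_0,X_0)$ for which no family $(\psi_t)$, Markovian or not, has the following property: for each constant speed $\theta$, up to some positive stopping time, $\psi$ converges normally and
\begin{equation}\label{eq:touch}
\langle\psi_t,\Z_t^\theta\rangle\le v(t,P_t,X_t),\qquad\text{with equality at }t=0 .
\end{equation}
In particular, the value process has no normally convergent local signature expansion there. Moreover, no solution of \eqref{eq:riccati} that converges normally along constant speeds satisfies the assumptions of the verification theorem of \citet{AHM}.
\end{cor}

\begin{proof}
Restart the problem at the state given by Theorem~\ref{thm:shock}, and suppose that such a $\psi$ exists. Fix $\theta\in\R$. The drift of $\langle\psi_t,\Z^\theta_t\rangle$ is continuous, with initial value $a_0+\theta(D\psi_0)^\varnothing$, where $a_0$ does not depend on $\theta$. Reduce the stopping time $\varsigma>0$ so that the It\^o integrands are bounded and the state stays in a fixed neighborhood of its initial value. With $v_0=v(0,S_0,X_0)$,
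\[
\E\langle\psi_{t\wedge\varsigma},\Z^\theta_{t\wedge\varsigma}\rangle=v_0+\big(a_0+\theta(D\psi_0)^\varnothing\big)t+o(t).
\]
Let $(q_s,q_x)$ be any supergradient of $v(0,\cdot)$ at the initial state, in the variables $(s,x)$. Semiconcavity and Lipschitz continuity in time give
\[
\E\,v(t\wedge\varsigma,P_{t\wedge\varsigma},X_{t\wedge\varsigma})\le v_0+(C+\theta q_x)t+o(t),
\]
with $C$ independent of $\theta$. By \eqref{eq:touch}, $a_0+\theta(D\psi_0)^\varnothing\le C+\theta q_x$ for all $\theta\in\R$. So every supergradient has $q_x=(D\psi_0)^\varnothing$, which contradicts $\theta^-<\theta^+$.

Finally, under the assumptions of the verification theorem, its proof shows that $\psi_0^\varnothing=v_0$, and that $\langle\psi_t,\Z_t^\theta\rangle$ is at most the conditional expected cost of every admissible continuation. This implies \eqref{eq:touch}.
\end{proof}

\begin{rem}[Scope]
Theorem~\ref{thm:shock} does not cover calls hedged up to their expiry, payoffs of even order with positive leading price coefficient, or moderate values of $\rho$. Neither it nor Theorem~\ref{thm:divergence} covers polynomial Asian payoffs, whose leading price coefficient is zero. Corollary~\ref{cor:local} uses normal convergence, which adds uniformity in time to the definition of $\mathcal I'(\Z^\theta)$. None of our results contradicts the accuracy of the truncated scheme in the experiments of \citet{AHM}, whose baseline parameters give $\rho T\approx0.9$.
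\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gevrey}}\label{pf:gevrey}

The norms $\|\cdot\|_R$ are submultiplicative. By \eqref{eq:derivations}, $\|\mm\proj i\|_R\le C|\mm|R^{|\mm|-1}$ for each letter $\word i$. Hence $\|f\proj i\|_R\le C\|f\|_{2R}$ on $\mathcal O$, and $\|f\proj i\|_R\le(Cn/R)\|f\|_R$ if $f$ has level at most $n$. In particular, $G^\gamma$ is stable under products, projections and differentiation.

Let $\sum_{k\ge1}\varphi_k\tau^k$ be the formal solution of $\varphi'=\cR(\varphi)$. By induction, $\varphi_k\in\cP$ has level at most $2dk$. Fix $N\ge1$ and $R\ge1$, and put $a_k=k\|\varphi_k\|_R$ and $\Lambda=R^{2d}+N/R^2$. Identifying the coefficient of $\tau^k$ gives, for $k<N$,
\[
a_{k+1}\le C\Lambda\Big(1+\sum_{j\le k}a_j\Big)+C\sum_{i+j=k}a_ia_j ,
\]
with $C$ independent of $N$ and $R$. Thus $\Lambda^{-k}a_k$ is bounded by the $k$-th Taylor coefficient of the solution of
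\[
F(z)=Cz\Big(\frac{1+F(z)}{1-z}+F(z)^2\Big),\qquad F(0)=0 .
\]
This solution is analytic near $0$ by the implicit function theorem. So $\|\varphi_N\|_R\le(C_1\Lambda)^N$. Taking $R=R_0N^{1/(2d+2)}$, we obtain
\begin{equation}\label{eq:formal}
\|\varphi_N\|_{R_0}\le C_{R_0}^N\,N^{Nd/(d+1)}\qquad\text{for every }R_0\ge1 .
\end{equation}

Choose $\frac d{d+1}<\gamma_1<1<\gamma_2$ with $\gamma=\gamma_1+\gamma_2<2$. Let $\chi$ be a cutoff of Gevrey order $\gamma_2$, equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[\varepsilon,\infty)$. Define
\[
\varphi(\tau)=(1-\chi(\tau))\,\ell+\sum_{k\ge1}\varphi_k\,\tau^k\chi(k^{\gamma_1}\tau).
\]
By Leibniz's rule, the $j$-th derivative of $\tau^k\chi(k^{\gamma_1}\tau)$ is bounded by $C^{j+k}j!^{\gamma_2}k^{\gamma_1(j-k)}$. Since $k^j\le j!\,e^k$, this is at most $C_2^{j+k}j!^\gamma k^{-\gamma_1k}$. Summing against \eqref{eq:formal} shows that $\varphi\in G^\gamma$, and hence $f\in G^\gamma$. The Taylor series of $\varphi$ at $0$ is the formal solution, so $f$ is flat there. Finally, $\varphi=\ell$ for $\tau\ge\varepsilon$. \qed

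\subsection{Proof of Lemma~\ref{lem:entire}}\label{pf:entire}

Rescale $\zeta$ so that $\Omega$ contains the closed unit ball. If $V$ grows at most polynomially in $z$, uniformly in $t$ and $|\zeta|\le1/2$, the claim follows from Liouville's theorem and analytic continuation in $\zeta$.

Assume the contrary. For each $N\ge2$ we can then choose $R\ge N$ such that
\[
\max_{t\le T,\ |z|\le R,\ |\zeta|\le1}|V|\,\pi^N\ge R^N,\qquad\pi(z,\zeta)=(1-|z|/R)(1-|\zeta|).
\]
Let $(t_N,z_N,\zeta_N)$ be a maximizer, and let $\Lambda$ and $\pi_N$ be the values of $|V|$ and $\pi$ there. Then $R/\pi_N\le\Lambda^{1/N}$. Put $h=(R-|z_N|)/N$. As $N\to\infty$, we have $\Lambda\to\infty$, and each of $R$, $N$, $1/\pi_N$, $h$ and $1/h$ is at most $\Lambda^{o(1)}$.

Write $z_N=|z_N|\omega_N$ with $|\omega_N|=1$, and set
\[
U_N(\tau,w)=\Lambda^{-1}V\big(t_N\pm\tau h^2/\Lambda,\ z_N+\omega_Nhw,\ \zeta_N\big),\qquad0\le\tau\le1 .
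\]
The sign is chosen so that the time stays in $[0,T]$. For bounded $w$ and $|\zeta-\zeta_N|\le(1-|\zeta_N|)/N$, maximality gives $|V(t,z_N+\omega_Nhw,\zeta)|\le C\Lambda$ for all $t$. Cauchy's estimates then give $|\mathcal LV+F|\le\Lambda^{1+o(1)}$ at $\zeta=\zeta_N$. Therefore
\[
\partial_\tau U_N=\pm a\,\omega_N^{-2}(\partial_wU_N)^2+o(1)
\]
locally uniformly in $w$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a function $U$ that is entire in $w$ and satisfies
\[
U_\tau=a'U_w^2,\qquad a'\ne0,\qquad|U(0,0)|=1 .
\]

Suppose that $|z_N|/h$ has a finite limit $w_0$ along a further subsequence. For each $j$, the derivative $\partial_z^jV(t_N,0,\zeta_N)$ is bounded and $h^j/\Lambda\to0$. So all the derivatives of $U(0,\cdot)$, including the one of order zero, vanish at $-w_0$. This contradicts $|U(0,0)|=1$.

Hence $|z_N|/h\to\infty$, and $|z_N+\omega_Nhw|=|z_N|+h(\operatorname{Re}w+o(1))$. Maximality now gives
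\[
|U_N(\tau,w)|\le\Big(1-\frac{\operatorname{Re}w+o(1)}N\Big)^{-N},\qquad\text{so}\qquad|U(\tau,w)|\le e^{\operatorname{Re}w}.
\]
By Liouville's theorem, $U=\phi(\tau)e^w$. The equation becomes $\phi'e^w=a'\phi^2e^{2w}$, which forces $\phi=0$. This again contradicts $|U(0,0)|=1$. \qed

\subsection{Proof of Lemma~\ref{lem:scaling}}

Rescale $[t,T]$ to $[0,1]$, and write $\epsilon=\sqrt{T-t}$, $\theta=\rho\alpha$ and $A_u=\int_0^u\alpha$. The state equations become
\[
X_u=x+rA_u,\qquad P_u=s+\epsilon\sigma W_u+\nu X_u,\qquad\dot y_u=\epsilon^2b\big(T-\epsilon^2(1-u),P_u,y_u\big).
\]
The cost becomes
\[
J(\alpha)=r\,\E\int_0^1L(\alpha_u,Y_u)\,du,\qquad Y_u=X_u-\Delta\big(T-\epsilon^2(1-u),P_u,y_u\big).
\]
Define $w(r,\epsilon,s,y,x)=\inf J(\alpha)$, over bounded progressively measurable $\alpha$. At $\epsilon=0$ the noise disappears and randomization does not help, which gives \eqref{eq:det}.

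Let the parameters range over a compact convex set with $r>0$. Put $\mathcal N(\alpha)=\E\int_0^1(\alpha_u^2+|A_u|^{2d})\,du$, with $d=1$ under (L). We claim that
\begin{equation}\label{eq:moments}
J\ge C^{-1}\mathcal N-C,\qquad|J|+|\nabla J|+|\nabla^2_{(s,x)}J|\le C(1+\mathcal N),
\end{equation}
where $\nabla$ acts on all the parameters. Note first that $L\ge\frac{c-\nu}2(\alpha^2+Y^2)$.

Under (L), Gronwall's lemma bounds $|Y_u|+|\nabla Y_u|$ by $C(1+\sup|A|+\sup|W|)$. It also bounds the first two derivatives of $Y_u$ in $(s,x)$ by a constant. This gives \eqref{eq:moments}.

Under (S), induction on the length shows that a coordinate of $y_u$ containing $j$ letters $\word2$ is bounded by $C(1+\|P\|_{L^d(0,1)})^j$. By the structure of $\Delta$, and since $d\ge2$,
\[
|Y_u+\delta_dP_u^d|\le C\big(1+|A_u|+|P_u|+\|P\|_{L^d(0,1)}\big)^{d-1}.
\]
Since $|\delta_d|\nu r$ is bounded below, Young's inequality gives the first bound in \eqref{eq:moments}. Moreover, $|Y_u|\le C(1+|A_u|+\|A\|_{L^d(0,1)}+\sup|W|)^d$ on bounded sets of parameters. As $Y_u$ is a polynomial of bounded degree in the parameters, including $\xi$, its derivatives obey the same estimate. This gives the second bound.

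By \eqref{eq:moments} and comparison with $\alpha=0$, the infimum may be restricted to a fixed set $\{\mathcal N\le C\}$. On this set the functions $J$ are uniformly Lipschitz, and uniformly semiconcave in $(s,x)$. Both properties pass to the infimum. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}\label{pf:reg}

Lipschitz continuity and semiconcavity follow from Lemma~\ref{lem:scaling}. With the constraint $|\theta|\le n$, the value function is a continuous viscosity solution of the corresponding HJB equation, by standard dynamic programming \citep{FSo}. Under (S), one applies this to the linear equation satisfied by the truncated signature. These value functions decrease to $v$, locally uniformly by Dini's theorem. By stability, $v$ is a viscosity solution of \eqref{eq:hjb}, which reads
\begin{equation}\label{eq:hjb2}
v_t+\cG v=\frac{c\rho}2(\alpha^2-Y^2).
\end{equation}

We use the following theorem of \citet{Ish}. For a linear operator such as $\partial_t+\cG$, with smooth drift and constant diffusion, and for a continuous right-hand side, a continuous viscosity subsolution or supersolution is also one in the sense of distributions.

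Let $\underline f$ and $\overline f$ be the minimum and maximum of the right-hand side of \eqref{eq:hjb2} as $Dv$ ranges between its one-sided values. These functions are lower and upper semicontinuous respectively, and they agree almost everywhere. For any test function $\phi$ touching $v$, the derivative $D\phi$ lies in this range. So $\underline f\le v_t+\cG v\le\overline f$ in the viscosity sense. Approximate $\underline f$ and $\overline f$ monotonically by continuous functions and apply Ishii's theorem. This gives \eqref{eq:hjb2} in the sense of distributions. Since $v$ is locally Lipschitz, it follows that $v_{pp}$ is locally bounded.

Now fix $(t,y)$ and work on a bounded square in the variables $(p,x)$. For a suitable $C$, the function $f=v-C(p^2+x^2)$ is concave and satisfies $f_{pp}\ge-C'$. At a point $(\hat p,\hat x)$ of non-differentiability, its superdifferential is therefore $\{f_p\}$ times an interval, of some length $j>0$. Consequently,
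\[
f(p,\hat x+h)+f(p,\hat x-h)-2f(p,\hat x)\le-jh+C'(p-\hat p)^2 .
\]
Integrate over $|p-\hat p|\le\sqrt{jh/(2C')}$. We find that the finite measure $-f_{xx}$ gives mass at least $c_j\sqrt h$ to the strip $|x-\hat x|<h$, for all small $h$, where $c_j>0$ increases with $j$. By the Vitali covering lemma, the levels $\hat x$ with $j\ge1/n$ form a set of finite $\frac12$-dimensional Hausdorff measure. Taking a countable union completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

Write $p=s+\nu x$, so that $\nu Y^0=g(p)-s$. In both cases $g(-\infty)=-\infty$. For $(s,x)\in G$, let $(p_-,p_+)$ be the component of $\{g>s\}$ that contains $p$. Define the costs of selling down to $p_-$ and of buying up to $p_+$ by
\[
A_-=\frac{c+\nu}{\nu^2}\int_{p_-}^p(g(q)-s)\,dq,\qquad A_+=\frac{c-\nu}{\nu^2}\int_p^{p_+}(g(q)-s)\,dq .
\]
The function $A_-$ is bounded on bounded sets, and $A_+=\infty$ if $p_+=\infty$. Following $\dot X=\pm Y^0$ shows that $v^0\le\min(A_-,A_+)$ for every $r$.

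\emph{Step 1: long horizons.} Minimizers of \eqref{eq:det} exist by Tonelli's theorem. They satisfy $\ddot X=Y^0\partial_xY^0$ and $c\dot X_r=\nu Y_{\rm end}$, where $Y_{\rm end}=Y^0(s,X_r)$. Hence
\[
(Y^0)^2-\dot X^2\equiv(1-\nu^2/c^2)\,Y_{\rm end}^2=:e_0\ge0 .
\]
Call $(r,s,x)$ \emph{regular} if $\partial_xv^0$ exists there. At such a point the first variation gives $\dot X_0=\alpha^0:=(\nu Y^0-\partial_xv^0)/c$.

Consider regular points $(r_n,s_n,x_n)\to(\infty,s,x)$ with $(s,x)\in G$. Since $\frac{c-\nu}2e_0r_n\le v^0\le A_-$, we have $e_0\to0$ and $Y_{\rm end}\to0$. In particular,
\begin{equation}\label{eq:speed}
|\alpha^0|\to Y^0(s,x).
\end{equation}
The velocity cannot vanish before $Y^0$ has fallen to $|Y_{\rm end}|$. So the minimizer moves monotonically to a point where $Y^0=o(1)$. Along the way, $L\ge(c\mp\nu)Y^0|\dot X|$ if $\pm\dot X>0$. By Fatou's lemma,
\begin{equation}\label{eq:lower}
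\pm\alpha^0>0\text{ along the sequence}\quad\Longrightarrow\quad\liminf_n v^0(r_n,s_n,x_n)\ge A_\pm(s,x).
\end{equation}

Let $B$ be the set of limits $(s,x)\in G$ of such sequences with $\alpha^0>0$. It is relatively closed by a diagonal argument. Assertion (ii) follows from \eqref{eq:speed}. So does (i), by compactness, since the one-sided derivatives of $v^0$ are limits of derivatives at nearby regular points. From \eqref{eq:lower} we also obtain
\begin{equation}\label{eq:B}
\{A_+<A_-\}\subset B,\qquad A_+(s,x)\le\limsup_{(s',x')\to(s,x)}A_-(s',x')\quad\text{on }B .
\end{equation}
For the inclusion, take regular points with $s_n=s$, and use $v^0\le A_+$ and the continuity of $A_+$ in $x$.

\emph{Step 2: the boundary of $B$ on $\{Y^0=0\}$.} Let $E$ be the closure of $\{g'<0\}$. It is nonempty and bounded below. By analyticity, it is a locally finite union of nondegenerate intervals, and $\delta$ is strictly increasing on each of them. Either $E$ is compact or $\delta$ is coercive. So $\delta$ attains a minimum $x_*$ on $E$, at the left endpoint $p_*$ of a component. This point is a strict local maximum of $g$.

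Let $(s,x)$ lie in the closure of $B$, with $Y^0(s,x)=0$. Suppose that $p\notin E$. Then $g$ is strictly increasing near $p$. At points of $G$ tending to $(s,x)$, the cost $A_-$ tends to zero while $A_+$ stays bounded away from zero. This contradicts \eqref{eq:B}. Hence $p\in E$, and $x=\delta(p)\ge x_*$.

Next we check that $B\cap\{x\le x_*\}$ is bounded. In case (b), this follows from $\delta(p)<x\le x_*$. In case (a), \eqref{eq:B} shows that $p_+<\infty$ on $B$. Then $p_+\in E$, so $s=g(p_+)$ is bounded. The inequalities $p<p_+$ and $g(p)>s$ then bound $p$, and hence $x$. It follows that $B\cap\{x\le x'\}$ is compact for every $x'<x_*$.

\emph{Step 3: $B$ reaches below $x_*$.} We have $g(p_*+q)=g(p_*)-kq^{2j}(1+o(1))$ for some $k>0$ and $j\ge1$. Fix $\vartheta\in(0,1)$, and take $s=g(p_*)-kl^{2j}$ and $p=p_*-\vartheta l$. As $l\downarrow0$,
\[
\frac{A_+}{A_-}\longrightarrow\frac{c-\nu}{c+\nu}\cdot\frac{\int_{-\vartheta}^1(1-q^{2j})\,dq}{\int_{-1}^{-\vartheta}(1-q^{2j})\,dq}.
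\]
Because $\nu>0$, this limit is less than $1$ for small $\vartheta$. By \eqref{eq:B}, the point then belongs to $B$ for small $l$. Its inventory satisfies
\[
\nu x=p-s=\nu x_*-\vartheta l+kl^{2j}<\nu x_* .
\]
Together with Step~2, this proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

Differentiate \eqref{eq:hjb2} in $x$ at fixed $s$, and use $\partial_xv=\nu Y-c\alpha$ and $\partial_t=-\rho\,\partial_r$. The terms $(\partial_t+\cG)Y$ and $\partial_xb\cdot\nabla_yv$ are bounded uniformly in $\rho$, the latter by Lemma~\ref{lem:scaling}. Since $\frac12(\alpha^2-Y^2)=\frac12\beta^2-\beta Y$, we obtain
\[
\partial_r\beta=\frac1\rho\,\cG\beta+\partial_x\Big(\frac{\beta^2}2-\beta Y\Big)+\frac F\rho,\qquad|F|\le C .
\]
Semiconcavity gives $\partial_x\beta\ge-C$.

Let $\beta_j=\beta*\varrho_j$, where $\varrho_j$ is a standard mollifier. By Friedrichs' commutator lemma, $\beta_j$ satisfies the same equation, with $F*\varrho_j$ in place of $F$ and two additional terms on the right. The first tends to zero in $L^1_{\rm loc}$. The second is $\partial_xR_j$, where
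\[
R_j=\tfrac12\big(\beta^2*\varrho_j-\beta_j^2\big)\ge0,\qquad R_j\to0\ \text{ in }L^1_{\rm loc}.
\]

Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,0]$ and $\Psi'\le1$. Multiply the equation by $\chi\Psi'(\beta_j-k)$, where $\chi\ge0$ is a test function. The contribution of $R_j$ is
\[
-\int R_j\big(\chi\Psi''\,\partial_x\beta_j+\Psi'\,\partial_x\chi\big)\le C_{\Psi,\chi}\int_{\operatorname{supp}\chi}R_j\longrightarrow0 .
\]
By convexity, $\Psi'(\beta_j-k)\,\cG\beta_j\le\cG[\Psi(\beta_j-k)]$. Let $j\to\infty$, and evaluate $\Psi$ and $\Psi'$ at $\beta-k$ where no argument is shown. We obtain
\[
\partial_r\Psi\le\frac1\rho\,\cG\Psi+\partial_x\Big(\int_k^\beta q\,\Psi'(q-k)\,dq-Y\Psi\Big)+(\Psi-\beta\Psi')\,\partial_xY+\Psi'\Big(\frac C\rho-k'\Big).
\]
Finally, let $\Psi$ converge to the positive part, with $\Psi'\to\mathbf 1_{(0,\infty)}$ pointwise. Dominated convergence gives the lemma. \qed

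\end{document}
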